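# Dimension-Free Online Bandit Learning with Offline Preferences from an Imperfect Rater

Claude

*Autonomous unpublished manuscript*

## Abstract

The preference data used to align generative models come from raters whose judgments are only correlated with the rewards of the eventual user. Such data cannot replace online learning, and it has been unclear how much online learning they save. We study this question in the $K$-armed linear bandit model of Agnihotri, Jain, Ramachandran and Wen, in which the rater has ‘knowledgeability’ $\lambda$. Given enough comparisons, we prove that their posterior sampling algorithm has Bayesian regret $K^{O(1/\lambda^2)}\sqrt T$, up to a factor $(KT)^{o(1)}$, for **every action set in every dimension**. No gap, margin or sparsity condition is needed. Conversely, every algorithm can be forced to incur regret $K^{1/(2+\lambda^2)}\sqrt T$, up to logarithms, however many comparisons it sees. The rater's competence therefore determines an exponent of the regret, and we show how the dataset size enters the same exponent. The proof rests on a new structure theorem for the near-maximizers of an arbitrary finite Gaussian process.

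## 1 Introduction

Generative models are commonly tuned in two stages. Raters first compare pairs of outputs offline, and the model is then adapted online using scores from the user it serves. The raters and the user do not agree perfectly. More comparisons average out the raters' carelessness, but this disagreement remains.

Agnihotri et al. [1] formalized the setting as a linear bandit with $K$ arms and a Gaussian parameter $\theta\in\mathbb R^d$. Their rater compares arms using a perturbed parameter $\vartheta\sim\mathcal N(\theta,I_d/\lambda^2)$. They proposed the posterior sampling algorithm $\mathsf{warmPref\text{-}PS}$ and asked how its regret depends on the rater's competence. Their analysis, like that of Hao et al. [11], uses a short list of arms that is likely to contain the best one.

For general action sets, no short list exists. If the arms form a regular $K$-gon and $\lambda$ is fixed, a list that contains the best arm with probability $1/2$ needs a constant fraction of the arms. An arbitrarily small perturbation makes these arms linearly independent, so the usual dimension-based bounds do not help either. We show that an imperfect rater nevertheless removes most of the difficulty, for every action set.

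**Relevance to RLHF.** The number of candidate outputs and the feature dimension are both large, while the agreement between a rater and a user does not improve with either. The regime of fixed $\lambda$ and large $K$ and $d$ is therefore the natural one. In it, the rater is wrong by a constant amount in each of $d$ directions. Our results say that only $K^{O(1/\lambda^2)}$ directions effectively need to be learned online.

**Contributions of this paper.** (i) We bound the regret of $\mathsf{warmPref\text{-}PS}$ by $K^{C\varepsilon^2}\sqrt T\,(KT)^{o(1)}$ on every action set, where $\varepsilon^2$ is $1/\lambda^2$ plus a term inversely proportional to the number of comparisons (Theorem 4.5). (ii) We show that both terms in the exponent are necessary (Theorem 4.7). For independent arms we find the exact exponent, $1/(2+\lambda^2)$. (iii) We prove that the near-maximizers of any finite Gaussian process have small Gaussian width outside a low-dimensional subspace (Theorem 4.3). This also yields a new bound for linear bandits with no offline data (Corollary 4.6).

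**Related work.** Without offline data, posterior sampling has Bayesian regret $\tilde O(\sqrt{dT\ln K})$ [19, 20]. Zhu et al. [24] separate the cost of a diffuse prior from the leading term, which still depends on $d$. The competence model originates in [11] and is extended to trajectory preferences in [2]. Offline reward data are studied through their coverage in [3, 4, 6], and under bias in [7, 10]. We know of no earlier bound that, for arbitrary action sets and an offline error of constant size, improves the coefficient of $\sqrt T$ by a power of $K$. Our regret argument absorbs errors proportional to the suboptimality gap, an idea also used for misspecified bandits [13].

On the probabilistic side, Ding, Eldan and Zhai [8] give conditions for a Gaussian field to have many peaks, and Shen [21] bounds the probability of near-ties under covariance conditions. The closest work is by Ota [16], who develops a rotation argument of [5] to bound second moments of the width and diameter of the set of near-maximizers. Lemma A.1 is an exponential-moment counterpart of those bounds. It uses the Wills functional, whose connection to Gaussian processes is developed in [15, 18, 23]. Lemma A.3 uses a variant of the minimal mean width position [9] and is related to the small ball estimates of [17].

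## 2 Preliminaries

The action set $\mathcal A\subset\mathbb R^d$ has $K$ elements, and $r:=\max_{a\in\mathcal A}|a|\le1$. The environment is $\theta\sim\mathcal N(0,I_d)$. Playing $A_t$ yields $R_t=\langle A_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. Since $d$ is unrestricted, the mean rewards may be any centered Gaussian vector with variances at most one. We may assume that $\mathcal A$ spans $\mathbb R^d$, so $d\le K$.

The offline dataset $\mathcal D_0$ consists of $N$ labeled pairs $(\bar A_n^{(0)},\bar A_n^{(1)},Y_n)$. The actions are i.i.d. from a distribution $\mu$ with full support. The rater holds a single vector $\vartheta\sim\mathcal N(\theta,I_d/\lambda^2)$ and labels the pairs independently according to
$$
P(Y_n=0\mid x_n,\vartheta)=\frac1{1+e^{-\beta\langle x_n,\vartheta\rangle}},\qquad x_n:=\bar A_n^{(0)}-\bar A_n^{(1)} .
$$
Here $\lambda>0$ is the rater's *knowledgeability* and $\beta>0$ its *deliberateness*. The *coverage* $\kappa$ is the smallest eigenvalue of $\mathbb E[x_nx_n^\top]$ on the span of $\mathcal A-\mathcal A$. It is always positive.

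**Notion of Regret.** Let $A^\star$ be the optimal action and $\Delta_a:=\langle A^\star-a,\theta\rangle$. The Bayesian regret of a policy $\pi$ is $\mathscr{BR}_T(\pi):=\mathbb E\sum_{t=1}^T\Delta_{A_t}$.

**Notation.** Throughout, $K,T\ge16$, $\ell:=\ln(KT)$ and $L:=\sqrt{2\ln K}$. The letters $c,C$ denote positive absolute constants, and $\Gamma$ denotes a factor satisfying
$$
\Gamma\le\exp\big(C(\ln\ell)^2\big)=(KT)^{o(1)} .
$$
All three may change from line to line. We write $Z$ for a standard Gaussian vector, and $P_V,P_V^\perp$ for the orthogonal projections onto $V$ and $V^\perp$. The Gaussian width of a compact set $Q$ is $w(Q):=\mathbb E\max_{x\in Q}\langle x,Z\rangle$.

## 3 The $\mathsf{warmPref\text{-}PS}$ Algorithm

We analyze the exact algorithm of [1] without modification. Let $\mathcal D_t$ consist of $\mathcal D_0$ and the first $t$ actions and rewards. In round $t$, the algorithm:

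1. draws $\hat\theta_t$ from the law of $\theta$ given $\mathcal D_{t-1}$;
2. plays $A_t=\arg\max_{a\in\mathcal A}\langle a,\hat\theta_t\rangle$ and observes $R_t$.

The subspaces constructed below are used only in the analysis.

## 4 Analysis of $\mathsf{warmPref\text{-}PS}$

We first quantify what the comparisons reveal, and then describe the geometry of the near-optimal actions. Together these give the regret bound. A lower bound closes the section.

### 4.1 Informativeness of Offline Preference Data

We measure informativeness by the curvature that the data add to the prior.

**Definition 4.1.** Offline data $\mathcal D_0$ are *$(\varepsilon,k)$-precise* if there exist a subspace $H$ of codimension at most $k$ and an event $\mathcal E$, determined by $\theta$ and the offline randomness, with the following properties. First, $P(\mathcal E^c)\le T^{-2}$. Second, given $\mathcal D_0$ and $\mathcal E$, the density of $\theta$ is proportional to
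$$
\exp\Big(-\tfrac12\theta^\top\big(I+\varepsilon^{-2}P_H\big)\theta-\psi(\theta)\Big)
$$
for a convex function $\psi$, which may depend on $\mathcal D_0$.

For preference data, the relevant precision is given by
$$
\varepsilon^2:=\frac1{\lambda^2}+\frac{8\,e^{8\beta r\sqrt\ell}}{N\beta^2\kappa}.\tag{1}
$$
The first term is the rater's own error. The second is the error in estimating $\vartheta$. Its exponential factor accounts for saturation of the logistic link and is $(KT)^{o(1)}$ for fixed $\beta$.

**Lemma 4.2.** *If $\varepsilon\le1$ in (1), then the preference dataset is $(\varepsilon,1)$-precise. If $J\le K$ such datasets are generated independently given $\theta$, each by its own rater, then their union is $(\varepsilon/\sqrt J,1)$-precise.*

The proof is in Appendix A.5.

### 4.2 Geometry of the Near-Optimal Actions

Let $\mathcal A_\Delta:=\{a\in\mathcal A:\Delta_a\le\Delta\}$. This random set can be large and can have full rank. The next theorem shows that it is nevertheless close to a subspace of low dimension.

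**Theorem 4.3.** *Fix $\tau>0$ and $\Delta\ge1/T$. With probability at least $1-e^{-4\ell}$ over $\theta$, there is a subspace $V$ such that*
$$
\dim V\le\Gamma K^{C\tau^2}\qquad\text{and}\qquad w\big(P_V^\perp\mathcal A_\Delta\big)\le\Delta/\tau .
$$

Thus Gaussian noise of size $\tau$ in every direction outside $V$ raises the largest value in $\mathcal A_\Delta$ by at most $\Delta$ on average. Note that $\tau$ may be a constant while $\Delta$ is as small as $1/T$.

*Proof sketch.* Suppose that $\mathcal A_\Delta$ lies within distance $\delta$ of a subspace spanned by $n$ arms. A rotation argument bounds the Wills functional of the residuals, with a failure probability small enough for a union bound over all $K^n$ such subspaces. This limits the number of nearly independent residuals, so adding them to the subspace reduces $\delta$. After $O(\ln\ell)$ repetitions, we convert the bound on the Wills functional into a bound on the width. The complete proof is in Appendices A.2 and A.3.

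### 4.3 Regret Bound

We first state a bound that applies to any kind of offline data.

**Theorem 4.4.** *Posterior sampling started from $(\varepsilon,k)$-precise data satisfies*
$$
\mathscr{BR}_T\le\Gamma\big(K^{C\varepsilon^2}+\sqrt k\big)\sqrt T .
$$

*Proof sketch.* Apply Theorem 4.3 at all dyadic levels $\Delta$, with $\tau$ a multiple of $\varepsilon$. Posterior uncertainty outside the resulting subspace accounts for at most half of the regret and can be absorbed. Uncertainty inside it is controlled by a determinant potential. That inequality holds pathwise, so the subspace may depend on the unknown $\theta$. The complete proof is in Appendix A.4.

Combining this with Lemma 4.2 gives our main result.

**Theorem 4.5.** *For every dimension $d$, every action set of size $K$, and all $N,\beta,\lambda$, with $\varepsilon$ as in (1),*
$$
\mathscr{BR}_T(\mathsf{warmPref\text{-}PS})\le\Gamma\,K^{C\varepsilon^2}\sqrt T .
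$$
*In particular, the regret is at most $\Gamma K^{C/\lambda^2}\sqrt T$ once $N\ge8\lambda^2e^{8\beta r\sqrt\ell}/(\beta^2\kappa)$.*

When $\kappa$ is of order $1/d$ and $\beta$ is fixed, $\lambda^2d\,(KT)^{o(1)}$ comparisons suffice. Two further consequences follow from Theorem 4.4. They and Theorem 4.5 are proved in Appendix A.5.

**Corollary 4.6.**

*(a) With $J\le K$ independent raters, each satisfying $\varepsilon\le1$, the regret is at most $\Gamma K^{C\varepsilon^2/J}\sqrt T$. Hence $\lceil\ln K\rceil$ such raters give regret $\Gamma\sqrt T$.*

*(b) Suppose there are no offline data, and some distribution on $\mathcal A$ satisfies $\mathbb E[aa^\top]\succeq\kappa_0I$. Sampling from it for $\lceil32\ell/\kappa_0\rceil$ rounds and then running posterior sampling gives regret at most $\Gamma(\kappa_0^{-1}+\sqrt T)$.*

When $\kappa_0$ is of order $1/d$, part (b) replaces the usual $\sqrt{dT}$ by $d+\sqrt T$, up to the factor $\Gamma$.

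### 4.4 Lower Bound

Neither term of (1) can be removed from the exponent.

**Theorem 4.7.** *Let $0<\lambda_0^2\le\ln K$ and $T\ge K$. There is $r\le1$ such that, on $\mathcal A=\{re_1,\dots,re_K\}$, every policy has*
$$
\mathscr{BR}_T\ge\frac{c}{(\ln K)^2}\,K^{1/(2+\lambda_0^2)}\sqrt T
$$
*in each of the following cases:*

*(i) $\lambda\le\lambda_0$, and $N,\beta,\mu$ are arbitrary;*

*(ii) $\mu$ is uniform, $N\beta^2\kappa\le\lambda_0^2$, and $T$ is sufficiently large in terms of $K,\beta,\lambda,\lambda_0$.*

In these instances $r\sqrt\ell\to0$ as $T\to\infty$, so the exponential factor in (1) tends to one. The two theorems therefore identify the worst-case exponent as $\Theta(\varepsilon^2)$ for $C/\ln K\le\varepsilon^2\le1$. Below this range, $K^{C\varepsilon^2}$ is bounded. Case (i) also shows that the nearly constant regret described in [1] for $N,\beta\to\infty$ cannot hold uniformly over action sets when $\lambda$ is finite.

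For independent arms, the exponent in case (i) is exact.

**Proposition 4.8.** *For $\mathcal A=\{re_1,\dots,re_K\}$ and all $\lambda,\beta>0$,*
$$
\limsup_{N\to\infty}\mathscr{BR}_T(\mathsf{warmPref\text{-}PS})\le C\ell^2K^{1/(2+\lambda^2)}\sqrt T .
$$

Both results are proved in Appendix A.6.

**Remark 4.9.** The constant $C$ in the exponent of Theorem 4.5 is large, and we have not optimized it. For general action sets, the theorem improves on $\sqrt{KT}$ only when $\varepsilon$ is below an absolute constant.

## 5 Conclusion

We have shown that a rater of knowledgeability $\lambda$ makes the worst-case Bayesian regret of a $K$-armed linear bandit $K^{\Theta(1/(1+\lambda^2))}\sqrt T$, up to subpolynomial factors, with no restriction on the dimension. Posterior sampling achieves an exponent of this order without knowing which directions matter. It remains open whether $1/(2+\lambda^2)$ is the exact exponent for all action sets, and whether $\Gamma$ can be made polylogarithmic.

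## References

1. A. Agnihotri, R. Jain, D. Ramachandran, Z. Wen. Online bandit learning with offline preference data for improved RLHF. arXiv:2406.09574.
2. A. Agnihotri, R. Jain, D. Ramachandran, Z. Wen. Best policy learning from trajectory preference feedback. *AISTATS*, 2026.
3. K. Chandak, T. Kitamura, X. Tan. Offline-to-online learning in linear bandits. arXiv:2606.04305.
4. K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.
5. S. Chatterjee, A. Dembo, J. Ding. On level sets of Gaussian fields. Preprint, 2013.
6. K. Chen. Information-directed offline-to-online reinforcement learning. arXiv:2605.29405.
7. W. C. Cheung, L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. *ICML*, 2024.
8. J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of Gaussian field. *Ann. Probab.*, 2015.
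9. A. Giannopoulos, V. Milman. Extremal problems and isotropic positions of convex bodies. *Israel J. Math.*, 2000.
10. Z. Han, R. Lin, Z. Ding, J. Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016.
11. B. Hao, R. Jain, T. Lattimore, B. Van Roy, Z. Wen. Leveraging demonstrations to improve online learning: quality matters. *ICML*, 2023.
12. G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.
13. C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.
14. P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.
15. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
16. H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
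17. G. Paouris, K. Tikhomirov, P. Valettas. Hypercontractivity and lower deviation estimates in normed spaces. *Ann. Probab.*, 2022.
18. R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
19. D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
20. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
21. S. Shen. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
23. R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
24. Y. Zhu, J. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## A Appendix

| Section | Contents |
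|---|---|
| A.1 | Known results used in the proofs |
| A.2 | Three lemmas on the Wills functional |
| A.3 | Proof of Theorem 4.3 |
| A.4 | Proof of Theorem 4.4 |
| A.5 | Proofs of Lemma 4.2, Theorem 4.5 and Corollary 4.6 |
| A.6 | Proofs of Theorem 4.7 and Proposition 4.8 |

### A.1 Known Results

We use the following classical facts about finite centered Gaussian processes.

- A set of at most $K$ vectors of norm at most $\delta$ has width at most $L\delta$.
- *Sudakov–Fernique.* Decreasing the variances of all increments does not increase the expected maximum.
- *Sudakov minoration.* A set of $M$ points at mutual distances at least $\delta$ has width at least $c\delta\sqrt{\ln M}$.
- *Concentration.* If all variances are at most $\sigma^2$, the maximum exceeds its mean by more than $u$ with probability at most $e^{-u^2/(2\sigma^2)}$.

We also use four other standard results.

- *Covariance identity.* For Lipschitz $f_1,f_2$, we have $\operatorname{Cov}(f_1(Z),f_2(Z))=\int_0^1\mathbb E\langle\nabla f_1(Z^u),\nabla f_2(Z)\rangle\,du$. Here $Z^u=uZ+\sqrt{1-u^2}Z'$, with $Z'$ an independent copy of $Z$.
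- *Prékopa's theorem.* Marginals of log-concave functions are log-concave.
- *Hargé's inequality* [12]. If $X$ has density proportional to $\exp(-\frac12x^\top\Sigma^{-1}x-\psi(x))$ with $\psi$ convex, then $\mathbb E\phi(X-\mathbb EX)\le\mathbb E\phi(\Sigma^{1/2}Z)$ for every convex $\phi$.
- *Matrix Chernoff* [22]. If $x_1,\dots,x_n\in\mathbb R^m$ are i.i.d., $|x_i|^2\le R$ and $\mathbb E x_ix_i^\top\succeq\kappa I$, then $\sum_i x_ix_i^\top\succeq\frac{n\kappa}2I$ except with probability $me^{-n\kappa/(8R)}$.

Let $\gamma$ be the standard Gaussian density. The *Wills functional* of a nonempty compact set $Q$ is
$$
W(Q):=\int\max_{x\in Q}\gamma(y-x)\,dy=\mathbb E\exp\max_{x\in Q}\Big(\langle x,Z\rangle-\tfrac12|x|^2\Big).
$$
It is monotone in $Q$ and invariant under translations and isometric embeddings. The McMullen–Vitale inequality [14, 23] states that $W(Q)\le e^{w(Q)}$.

Moreover, $W(SQ)\le W(Q)$ for every linear contraction $S$. For an orthogonal projection, this follows by using $\int\max\ge\max\int$ on its kernel. A general contraction is the isometry $x\mapsto(Sx,(I-S^\top S)^{1/2}x)$ followed by a projection.

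### A.2 Understanding Near-Maximizers through the Wills Functional

The first building block bounds the Wills functional of a set of near-maximizers from above.

**Lemma A.1.** *Consider finitely many vectors $v_i$ with $w(\{v_i\})\le w$, real numbers $b_i$, and a standard Gaussian vector $g$. Let $Q_g$ be the convex hull of those $v_i$ for which $b_i+\langle v_i,g\rangle$ is within $\Delta$ of its maximum over $i$. Then, for $s,\Delta,w>0$,*
$$
\mathbb E\,W(sQ_g)\le\exp\big(2s\sqrt{\Delta w}\big).
$$

*Proof.* For a probability vector $p$, let $v_p=\sum_i p_iv_i$, $b_p=\sum_i p_ib_i$ and
$$
\operatorname{gap}_p(g):=\max_i\big(b_i+\langle v_i,g\rangle\big)-b_p-\langle v_p,g\rangle\ge0 .
$$
Every point of $Q_g$ equals $v_p$ for some $p$ with gap at most $\Delta$. Hence, for any $\alpha>0$,
$$
W(sQ_g)\le e^{\alpha\Delta}\int\max_p\gamma(y-sv_p)\,e^{-\alpha\operatorname{gap}_p(g)}\,dy .
$$
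The maximizers here are the maximizers of $\langle v_p,sy+\alpha g\rangle+\alpha b_p-s^2|v_p|^2/2$.

Put $\omega=\sqrt{s^2+\alpha^2}$ and make the orthogonal change of variables
$$
u=(sy+\alpha g)/\omega,\qquad u'=(\alpha y-sg)/\omega .
$$
By strict concavity, the maximizing $v_p$ is unique. It is a continuous function $v(u)$ of $u$ alone. We substitute this maximizer and then use $e^{-\alpha\operatorname{gap}_p(g)}\le1$:
$$
\begin{aligned}
e^{-\alpha\Delta}\,\mathbb EW(sQ_g)&\le\iint\gamma(g)\,\gamma\big(y-sv(u)\big)\,dy\,dg\\
&=\iint\gamma\Big(u-\frac{s^2}\omega v(u)\Big)\gamma\Big(u'-\frac{\alpha s}\omega v(u)\Big)\,du'\,du\\
&\le W\Big(\frac{s^2}\omega\operatorname{conv}\{v_i\}\Big)\le e^{s^2w/\alpha}.
\end{aligned}
$$
Choose $\alpha=s\sqrt{w/\Delta}$. ∎

The second building block bounds the Wills functional from below when a set has many independent directions.

**Lemma A.2.** *Let $M\ge2$. Suppose each of $x_1,\dots,x_{mM}$ is at distance at least $\delta$ from the span of its predecessors. Then, for $s=m\sqrt{8\ln M}/\delta$,*
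$$
W\big(s\operatorname{conv}\{x_i\}\big)\ge(M/2)^m .
$$

*Proof.* Work in the span of the $x_i$. Split the indices into consecutive blocks $I_1,\dots,I_m$ of size $M$. Let $E_k$ be spanned by the Gram–Schmidt vectors of block $k$. The points of $F_k:=\{\frac smP_{E_k}x_i:i\in I_k\}$ are at mutual distances at least $\sqrt{8\ln M}$. By a union bound, a standard Gaussian centered at one of them falls in its Voronoi cell with probability at least $1/2$. Thus $W(F_k)\ge M/2$.

The set $s\operatorname{conv}\{x_i\}$ contains all sums $\frac sm(x_{i_1}+\dots+x_{i_m})$ with $i_k\in I_k$. In the Wills integral of these sums, integrate first over $E_1$, moving the maximum over $i_2,\dots,i_m$ outside this integral. The index $i_1$ affects only the $E_1$ coordinates, and the other indices translate those coordinates. This produces the factor $W(F_1)$. Continuing with $E_2,\dots,E_m$ gives the lower bound $\prod_kW(F_k)$. ∎

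The third building block reverses the McMullen–Vitale inequality after removing a subspace.

**Lemma A.3.** *Let $Q$ be a polytope with $\ln W(Q)\le n$, where $n>0$. There is a subspace $V$ with $\dim V\le Cn\,w(Q)$ and $w(P_V^\perp Q)\le18n$.*

*Proof.* **Step 1: Choosing a position.** Put $\eta=1/(4800n)$. Let $S$ minimize $w(SQ)-\eta\ln|\det S|$ over invertible linear contractions. A minimizer exists because the objective tends to infinity as $\det S\to0$.

Comparison with $S=I$ shows that at most $w(Q)/(\eta\ln2)$ singular values of $S$ are below $1/2$. Let $V$ be spanned by the corresponding right singular vectors. Then $|P_V^\perp x|\le2|Sx|$ for all $x$. By Sudakov–Fernique, it suffices to show that $Q':=SQ$ has width $w'\le9n$.

Let $x(z)$ be the almost everywhere unique maximizer of $\langle x,z\rangle$ over $Q'$, and put $G:=\mathbb E[x(Z)Z^\top]$. Then $\operatorname{tr}G=w'$. For a unit vector $e$, perturb $S$ to $(I-tee^\top)S$ and differentiate at $t=0^+$. Minimality gives
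$$
e^\top Ge\le\eta.\tag{2}
$$
Translate $Q'$ so that $\mathbb Ex(Z)=0$. This leaves $w'$, $W(Q')$ and $G$ unchanged. Now $0\in Q'$, so the support function $h$ of $Q'$ is nonnegative.

**Step 2: Projecting onto $Q'$.** Let $U(z)$ be the point of $Q'$ nearest to $z$. Its Jacobian $\Pi(z)$ is almost everywhere symmetric, with $0\preceq\Pi\preceq I$. The optimality condition is $h(z-U)=\langle U,z-U\rangle$, so
$$
\max_{x\in Q'}\big(\langle x,z\rangle-\tfrac12|x|^2\big)=h(z-U)+\tfrac12|U|^2 .
$$
By Jensen's inequality, the expectation at $z=Z$ is at most $\ln W(Q')\le n$. Together with Gaussian integration by parts, this yields
$$
\mathbb Eh(Z-U)\le n,\qquad\mathbb E\operatorname{tr}\Pi=\mathbb E\langle U,Z\rangle=\mathbb Eh(Z-U)+\mathbb E|U|^2\le2n.\tag{3}
$$

**Step 3: Two independent Jacobians are nearly orthogonal.** Let $P$ project onto the eigenvectors of $\mathbb E\Pi$ with eigenvalue above $1/(200n)$. By (3), $\operatorname{rank}P\le400n^2$. Take independent standard Gaussian vectors $Z_1,Z_2,Z_3$. For $i=1,2$, put $B_i=(I-P)\Pi(Z_i)(I-P)$, and let $\zeta=\sqrt{\operatorname{tr}B_1B_2}$. By independence,
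$$
\mathbb E\zeta^2=\operatorname{tr}\big[(\mathbb EB_1)^2\big]\le\frac{2n}{200n}=\frac1{100}.
$$
The Gram matrix of the block row $[B_1^{1/2}\ B_2^{1/2}]$ shows that $\|B_1+B_2\|\le1+\|B_1^{1/2}B_2^{1/2}\|\le1+\zeta$. Also, $|x+y|^2\le6|x|^2+\frac65|y|^2$ implies $\Pi(Z_i)\preceq6P+\frac65B_i$. Hence
$$
\Pi(Z_1)+\Pi(Z_2)\preceq12P+\tfrac65(1+\zeta)I.\tag{4}
$$

**Step 4: Bounding the width.** The function $f(z):=\mathbb Eh(z+Z_3)$ is smooth and convex, with
$$
\nabla f(z)=\mathbb Ex(z+Z_3)\in Q',\qquad\nabla^2f(z)=\mathbb E[x(z+Z_3)Z_3^\top].
$$
Thus $\operatorname{tr}\nabla^2f\le w'$ everywhere. Let $F:=\nabla f(Z_1+Z_2)$. Since $x(\cdot)$ is invariant under positive scaling, $\mathbb EF=0$ and $\mathbb E\nabla^2f(Z_1+Z_2)=G/\sqrt3$.

Integration by parts gives $\mathbb E\langle F,Z_1+Z_2\rangle=2w'/\sqrt3$. Since $F\in Q'$, (3) gives $\mathbb E\langle F,Z_i-U(Z_i)\rangle\le n$ for $i=1,2$. Finally, the covariance identity on $\mathbb R^{2d}$, followed by (4) and (2), gives
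$$
\begin{aligned}
\mathbb E\langle F,U(Z_1)+U(Z_2)\rangle&=\int_0^1\mathbb E\operatorname{tr}\Big[\nabla^2f(Z_1^u+Z_2^u)\big(\Pi(Z_1)+\Pi(Z_2)\big)\Big]du\\
&\le12\eta\cdot400n^2+\frac65\Big(\frac1{\sqrt3}+\frac1{10}\Big)w' .
\end{aligned}
$$
Combining these three estimates,
$$
\Big(\frac2{\sqrt3}-\frac6{5\sqrt3}-\frac3{25}\Big)w'\le3n .
$$
The coefficient on the left exceeds $1/3$, so $w'\le9n$. ∎

### A.3 Constructing the Subspace

*Proof of Theorem 4.3.* For $\tau>1$, take $V=\mathbb R^d$. The case $\tau<1/L$ follows from $\tau=1/L$, because $K^{C/L^2}$ is a constant. So assume $1/L\le\tau\le1$.

**Step 1: Parameters.** Define
$$
\delta_0=1,\qquad\delta_{j+1}=\min\Big\{\frac{\delta_j}2,\sqrt{\Delta L\delta_j}\Big\},\qquad\delta_*=\frac{\Delta}{54^2\tau^2L}.
$$
Let $J$ be the first index with $\delta_J\le\delta_*$. The numbers $z_j:=\Delta L/\delta_j$ satisfy $z_0\ge1/T$ and $z_{j+1}=\max\{2z_j,\sqrt{z_j}\}$. For $j<J$ they also satisfy $z_j<(54\tau L)^2$. Therefore
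$$
J\le C\ln\ell,\qquad\sum_{j<J}z_j\le2(54\tau L)^2 .
$$
Starting from $n_0=5$, set
$$
m_j=\lceil2n_j\ell\rceil,\qquad M_j=\big\lceil e^{512(1+z_j)}\big\rceil,\qquad n_{j+1}=n_j+m_jM_j .
$$
Since $n_{j+1}\le4\ell M_jn_j$, we obtain
$$
\ln m_J\le C(\ln\ell)^2+C\tau^2\ln K.\tag{5}
$$
Finally, let $s_j=m_j\sqrt{8\ln M_j}/\delta_{j+1}$ for $j<J$, and $s_J=m_J/\sqrt{\Delta L\delta_*}=54\tau m_J/\Delta$. All these parameters are deterministic.

**Step 2: A union bound.** Fix $j\le J$ and a subspace $V$ spanned by a list of $n_j$ arms, with repetitions allowed. Let $\mathcal B=\{a\in\mathcal A:|P_V^\perp a|\le\delta_j\}$. Condition on $P_V\theta$ and apply Lemma A.1 in $V^\perp$, with
$$
v_a=P_V^\perp a,\qquad b_a=\langle a,P_V\theta\rangle\quad(a\in\mathcal B),\qquad g=P_V^\perp\theta,\qquad w=L\delta_j .
$$
If $\mathcal A_\Delta\subseteq\mathcal B$, then $A^\star\in\mathcal B$ and $Q_g=\operatorname{conv}P_V^\perp\mathcal A_\Delta$. By Markov's inequality, the implication
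$$
\max_{a\in\mathcal A_\Delta}|P_V^\perp a|\le\delta_j\quad\Longrightarrow\quad\ln W\big(s_j\operatorname{conv}P_V^\perp\mathcal A_\Delta\big)\le m_j+2s_j\sqrt{\Delta L\delta_j}\tag{6}
$$
fails with probability at most $e^{-m_j}$. There are $K^{n_j}$ lists. Hence (6) holds for all $j\le J$ and all lists, except with probability $\sum_je^{-n_j\ell}\le e^{-4\ell}$. We work on this event.

**Step 3: Reducing the radius.** We construct subspaces $V_j$, each spanned by a list of $n_j$ arms, such that $\mathcal A_\Delta$ lies within distance $\delta_j$ of $V_j$. Any list works for $j=0$.

Given $V_j$ with $j<J$, repeatedly select an arm of $\mathcal A_\Delta$ at distance more than $\delta_{j+1}$ from the span of $V_j$ and the arms already selected. Suppose this produces $m_jM_j$ arms. Apply Lemma A.2 to their projections onto $V_j^\perp$. Since $\sqrt{\Delta L\delta_j}/\delta_{j+1}\le2\sqrt{1+z_j}$, comparison with (6) gives
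$$
\ln(M_j/2)\le1+4\sqrt{8(1+z_j)\ln M_j}\le1+\tfrac12\ln M_j .
$$
This is impossible because $\ln M_j\ge512$. The selection therefore stops earlier. Adding the selected arms to $V_j$ gives $V_{j+1}$.

**Step 4: Reducing the width.** Let $Q=s_J\operatorname{conv}P_{V_J}^\perp\mathcal A_\Delta$. By (6), $\ln W(Q)\le3m_J$. Also $w(Q)\le s_JL\delta_*\le m_JL$. Lemma A.3 supplies $V'$ with $\dim V'\le Cm_J^2L$ and $w(P_{V'}^\perp Q)\le54m_J$.

Put $V=V_J+V'$. Since $P_V^\perp=P_V^\perp P_{V'}^\perp P_{V_J}^\perp$, Sudakov–Fernique gives
$$
w(P_V^\perp\mathcal A_\Delta)\le54m_J/s_J=\Delta/\tau .
$$
The dimension bound follows from (5). ∎

### A.4 Regret Analysis Continued

*Proof of Theorem 4.4.* **Step 1: A Gaussian comparison.** Let $H$ and $\mathcal E$ be as in Definition 4.1, and put
$$
\Sigma_t:=\Big(I+\varepsilon^{-2}P_H+\sum_{s<t}A_sA_s^\top\Big)^{-1}.
$$
For the analysis, extend $\hat\theta_t$ to a draw $(\hat\theta_t,\hat\chi_t)$ from the posterior of $(\theta,\mathbf 1_{\mathcal E})$. Let $\chi_t=\mathbf 1_{\mathcal E}\hat\chi_t$. Then $P(\chi_t=0)\le2T^{-2}$, and Cauchy–Schwarz gives
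$$
\mathbb E[(1-\chi_t)\Delta_{A_t}]\le C\sqrt\ell/T.\tag{7}
$$
Given $\mathcal D_{t-1}$ and $\chi_t=1$, the vectors $\theta$ and $\hat\theta_t$ are independent and have the same law. By Bayes' rule, this law satisfies the hypothesis of Hargé's inequality with $\Sigma=\Sigma_t$. Writing $\bar\theta_t$ for its mean, we have
$$
\mathbb E[\chi_t\Delta_{A_t}]=\mathbb E\big[\chi_t\langle A_t,\hat\theta_t-\bar\theta_t\rangle\big].\tag{8}
$$

**Step 2: A family of subspaces.** Let $\tau=C_1\varepsilon$, where $C_1\ge8$ is an absolute constant chosen below. Consider the levels $u_i=2^i/T$, from $i=0$ up to the first level that is at least $8\sqrt\ell$. There are at most $3\ell$ of them.

Let $\Omega$ be the event that $\max_a|\langle a,\theta\rangle|\le4\sqrt\ell$ and that the conclusion of Theorem 4.3 holds at every level $\Delta=u_i$. Then $P(\Omega^c)\le1/T$.

Fix $\theta\in\Omega$, and let $j^*=\lceil\log_2K\rceil$. For $1\le j<j^*$, Sudakov minoration shows that the projected set in Theorem 4.3 at level $u_i$ has a net of at most $2^j$ points and radius $Cu_i/(\tau\sqrt j)$. Let $V_j$ be spanned by $H^\perp$, the subspaces from Theorem 4.3, and these nets, over all levels. Set $V_{j^*}=\mathbb R^d$. For all $i$ and $j$,
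$$
w(P_{V_j}^\perp\mathcal A_{u_i})\le\frac{u_i}\tau,\qquad\max_{a\in\mathcal A_{u_i}}|P_{V_j}^\perp a|\le\frac{Cu_i}{\tau\sqrt j},\qquad\dim V_j\le2^jD,\tag{9}
$$
where $D=k+\Gamma K^{C\tau^2}\ge1$ is deterministic. The subspaces can be chosen as functions of the finite sets $\mathcal A_{u_i}$, so they are measurable in $\theta$.

**Step 3: Uncertainty outside the subspaces.** Fix also $\mathcal D_{t-1}$, and let $\xi\sim\mathcal N(0,\Sigma_t)$. Define
$$
\xi^j:=\mathbb E[\xi\mid P_{V_j}\xi],\qquad\sigma_{t,j}^2(a):=\operatorname{Var}\langle a,\xi^j\rangle .
$$
Conditional expectation minimizes mean squared error, and $V_j^\perp\subseteq H$. Hence, for every $x$,
$$
\operatorname{Var}\langle x,\xi-\xi^j\rangle\le\operatorname{Var}\langle P_{V_j}^\perp x,\xi\rangle\le\varepsilon^2|P_{V_j}^\perp x|^2 .
$$
By (9) and Sudakov–Fernique, $\max_{a\in\mathcal A_{u_i}}\langle a,\xi-\xi^j\rangle$ has mean at most $u_i/8$. By (9) and concentration, it exceeds $u_i/4$ with probability at most $e^{-cC_1^2j}$. Choose $C_1$ so that this is at most $2^{-j}$.

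For each arm, use the smallest level $u_i\ge\Delta_a$. It follows that, except with probability $3\ell2^{-j}$,
$$
\langle a,\xi-\xi^j\rangle\le\tfrac12\Delta_a+1/T\qquad\text{for all }a\in\mathcal A.\tag{10}
$$
For $j=j^*$, (10) always holds. Let $\nu=\nu(\xi)$ be the first $j$ for which it holds. Then $P(\nu=j)\le6\ell2^{-j}$.

Put $\alpha_j=2^{-j}\sqrt{T/D}$, and define
$$
c_t(a):=\sum_{j=1}^{j^*}\alpha_j\sigma_{t,j}^2(a),\qquad\phi_t(x):=\max_{a\in\mathcal A}\big\{\langle a,x\rangle-\tfrac12\Delta_a-c_t(a)\big\}.
$$
Let $X_j=\max_a|\langle a,\xi^j\rangle|/\sigma_{t,j}(a)$, with $0/0=0$. This is the largest absolute value of at most $K$ standard Gaussians. Since $2^j\le2K$,
$$
\mathbb E[X_j^2\mathbf 1_{\nu=j}]\le8\ell\,P(\nu=j)+\mathbb E(X_j^2-8\ell)_+\le C\ell^22^{-j}.
$$
Using (10) at $j=\nu$, and the inequality $\langle a,\xi^j\rangle\le\alpha_j\sigma_{t,j}^2(a)+X_j^2/(4\alpha_j)$, we obtain
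$$
\mathbb E_\xi\phi_t(\xi)\le\frac1T+\sum_j\frac{C\ell^22^{-j}}{\alpha_j}\le\frac1T+C\ell^3\sqrt{D/T}.\tag{11}
$$
For $\theta\notin\Omega$, set $c_t=0$ in the definition of $\phi_t$. Then $\mathbb E_\xi\phi_t(\xi)\le L$.

**Step 4: Uncertainty inside the subspaces.** Let the columns of $B$ form an orthonormal basis of $V_j$, and put $S_t=B^\top\Sigma_tB$. Then $\sigma_{t,j}^2(a)=a^\top\Sigma_tBS_t^{-1}B^\top\Sigma_ta$. The Sherman–Morrison formula and $A_t^\top\Sigma_tA_t\le1$ give
$$
\frac{\det S_{t+1}}{\det S_t}=1-\frac{\sigma_{t,j}^2(A_t)}{1+A_t^\top\Sigma_tA_t}\le e^{-\sigma_{t,j}^2(A_t)/2}.
$$
Since $\Sigma_{T+1}\succeq\Sigma_1/(1+T)$, we get $\sum_t\sigma_{t,j}^2(A_t)\le2\dim V_j\,\ln(1+T)$. This holds for every subspace and every action sequence, so the dependence of $V_j$ on $\theta$ causes no difficulty. By (9),
$$
\sum_{t=1}^Tc_t(A_t)\le C\ell^2\sqrt{TD}.\tag{12}
$$

**Step 5: Combining the bounds.** By the definition of $\phi_t$,
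$$
\langle A_t,\hat\theta_t-\bar\theta_t\rangle\le\tfrac12\Delta_{A_t}+c_t(A_t)+\phi_t(\hat\theta_t-\bar\theta_t).
$$
The function $\phi_t$ is convex and is determined by $(\theta,\mathcal D_{t-1})$. Apply Hargé's inequality conditionally on $\theta$, $\mathcal D_{t-1}$ and $\chi_t=1$. With (8) and (11), this gives
$$
\tfrac12\,\mathbb E[\chi_t\Delta_{A_t}]\le\mathbb Ec_t(A_t)+\frac{1+L}T+C\ell^3\sqrt{D/T}.
$$
Summing over $t$ and using (7) and (12), we conclude that $\mathscr{BR}_T\le C\ell^3\sqrt{TD}$. ∎

### A.5 Precision of the Offline Data

*Proof of Lemma 4.2.* Let $H$ be the span of $\mathcal A-\mathcal A$, which has codimension at most one. Put $b=4r\sqrt\ell$ and $g=N\beta^2\kappa e^{-2\beta b}/8$, so that $\varepsilon^2=\lambda^{-2}+g^{-1}$. Define
$$
\mathcal E:=\Big\{\max_{a}|\langle a,\vartheta\rangle|\le b\Big\}\cap\Big\{\sum_nx_nx_n^\top\succeq\frac{N\kappa}2P_H\Big\}.
$$
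Since $\varepsilon\le1$, we have $\lambda\ge1$ and $g\ge1$. Each $\langle a,\vartheta\rangle$ then has variance at most $2r^2$, so the first event fails with probability at most $2Ke^{-4\ell}$. Also $N\kappa\ge8e^{2\beta b}/\beta^2\ge8b^2=128r^2\ell$. By matrix Chernoff with $R=4r^2$, the second event fails with probability at most $Ke^{-4\ell}$.

The second derivative of $\ln(1+e^{-z})$ is at least $e^{-|z|}/4$. Thus, on $\mathcal E$, the negative log-likelihood of the labels has Hessian at least $gP_H$ in $\vartheta$. The constraint that $\mathcal E$ places on $\vartheta$ is convex. By Cauchy–Schwarz, the quadratic form
$$
\lambda^2|\theta-\vartheta|^2+g|P_H\vartheta|^2-\varepsilon^{-2}|P_H\theta|^2
$$
is nonnegative, and hence jointly convex. Integrate out $\vartheta$ and apply Prékopa's theorem. The likelihood of $(\mathcal D_0,\mathcal E)$ given $\theta$ is then $\exp(-|P_H\theta|^2/(2\varepsilon^2))$ times a log-concave function of $\theta$. Multiplying by the prior gives the required density.

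For $J$ raters, intersect their events and multiply their likelihoods. For every $1\le J\le K$, the failure probability is at most $3K^2e^{-4\ell}\le T^{-2}$. ∎

*Proof of Theorem 4.5.* If $\varepsilon\le1$, combine Lemma 4.2 and Theorem 4.4. Otherwise, note that the likelihood of $\mathcal D_0$ is log-concave in $\theta$ by Prékopa's theorem. The data are therefore $(\varepsilon,K)$-precise, with $H=\{0\}$ and $\mathcal E$ the sure event. Theorem 4.4 applies, and $\sqrt K\le K^{\varepsilon^2}$. ∎

*Proof of Corollary 4.6.* Part (a) follows from Lemma 4.2 and Theorem 4.4. In part (b), each initial round costs at most $L$ in expectation. By matrix Chernoff, the Gram matrix of the initial actions is at least $16\ell I$, except with probability $Ke^{-4\ell}$. The initial observations are thus $(1/\sqrt{16\ell},0)$-precise. Apply Theorem 4.4 and use $K^{C/\ell}\le e^C$. ∎

### A.6 Understanding Independent Arms

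*Proof of Theorem 4.7.* We first consider a learner that observes $\theta+Z/\lambda_0$ before play. Put $s^2=1/(1+\lambda_0^2)$ and $\rho^2=1-s^2$. We can write $\theta_i=\rho X_i+sG_i$, where all $X_i,G_i$ are independent standard Gaussians and the learner knows $X$.

**Step 1: The instance.** Let $\bar\Phi$ be the standard Gaussian tail function. Define $u$ by $\bar\Phi(u)=1/K$, so that $\max\{1,cL\}\le u\le L$. Set
$$
h=\frac1u,\qquad x=\frac{\rho u}{1+s^2},\qquad y=\frac{2su}{1+s^2},\qquad q=e^{-y^2/2},\qquad r=\frac1{\sqrt{qT}} .
$$
Then $\rho x+sy=u$ and $x,y\le u$. Thus $q\ge1/K$ and $r\le1$. Moreover $yh/s\le2$, and $h/s\le C$ because $\lambda_0^2\le\ln K$. Define
$$
E_i=\Big\{X_i\in[x,x+h],\ \max_{j\ne i}\theta_j\in[u-h,u]\Big\},
$$
$$
I_0=\Big[-\frac{3h}s-1,-\frac{3h}s\Big],\qquad I_1=\Big[y+\frac hs,\ y+\frac hs+h\Big].
$$
Since $\bar\Phi(u-h)\ge e^{uh-h^2/2}\bar\Phi(u)\ge\sqrt e/K$, the condition on the maximum has probability at least $1/10$. Consequently,
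$$
P(E_i)\ge c\,he^{-x^2/2},\qquad P(G_i\in I_0)\ge c,\qquad P(G_i\in I_1)\ge c\,hq,
$$
and $G_i$ is independent of $E_i$.

On $E_i$, arm $i$ is suboptimal by at least $rh$ if $G_i\in I_0$. It beats every other arm by at least $rh$ if $G_i\in I_1$. Writing $n_i$ for its number of pulls, we obtain
$$
2\,\mathscr{BR}_T\ge rh\sum_{i=1}^K\mathbb E\Big[\mathbf 1_{E_i}\big(n_i\mathbf 1_{G_i\in I_0}+(T-n_i)\mathbf 1_{G_i\in I_1}\big)\Big].\tag{13}
$$

**Step 2: A two-point comparison.** Fix $X$ and $(G_j)_{j\ne i}$. Let $P_0$ and $P_1$ be the laws of the interaction for arbitrary values of $G_i$ in $I_0$ and $I_1$, respectively. The two means of arm $i$ differ by at most $Cru$, so
$$
\mathrm{KL}(P_0\|P_1)\le Cr^2u^2\,\mathbb E_0n_i .
$$
Let $n_*=c\,qTh^2$, with $c$ sufficiently small. If $\mathbb E_0n_i\le n_*$, then Markov's and Pinsker's inequalities give $P_1(n_i<T/2)\ge1/2$. In every case, therefore,
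$$
\frac{\mathbb E_0n_i}{n_*}+\frac{4\,\mathbb E_1[T-n_i]}T\ge1 .
$$
Average this over the conditional laws of the fixed variables. Each summand in (13) is then at least
$$
P(E_i)\min\big\{P(G_i\in I_0)\,n_*,\ P(G_i\in I_1)\,T/4\big\}\ge c\,h^3e^{-x^2/2}qT .
$$
Since $x^2/2+y^2/4=u^2/(2(1+s^2))$, it follows that
$$
\mathscr{BR}_T\ge c\,h^4K e^{-u^2/(2(1+s^2))}\sqrt T\ge c\,h^4K^{s^2/(1+s^2)}\sqrt T .
$$
This is the claimed bound, because $s^2/(1+s^2)=1/(2+\lambda_0^2)$.

**Step 3: Simulating the preferences.** In case (i), adding independent noise to $\theta+Z/\lambda_0$ produces $\vartheta$, from which $\mathcal D_0$ can be generated. The bound therefore applies.

In case (ii), $\kappa=2r^2/K$. Additional data can only help an optimal policy, so take $N=\lfloor\lambda_0^2/(\beta^2\kappa)\rfloor$. As $T\to\infty$ with $K,\beta,\lambda,\lambda_0$ fixed, we have $r\to0$ and $N=\Theta(r^{-2})$.

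The logistic link and the probit link $z\mapsto\bar\Phi(-z\sqrt{\pi/8})$ agree to second order at zero. The squared Hellinger distance between the corresponding Bernoulli laws is thus at most $Cz^6$ for all $z$. Replacing one link by the other changes the joint law of $(\theta,\mathcal D_0)$ by $O(\sqrt{Nr^6})=o(1)$ in total variation.

Probit labels are the signs of $B\vartheta+Z'$, where $B$ has rows $\sqrt{\pi/8}\,\beta x_n^\top$ and $Z'$ is standard Gaussian. By the law of large numbers, $B^\top B\preceq\lambda_0^2I$ with probability tending to one. On that event, $B\vartheta+Z'$ can be generated from $B(\vartheta+Z/\lambda_0)$ by adding independent Gaussian noise. It can therefore be generated from $\theta+Z/\lambda_0$ as well.

Realized regret is at most $2\sqrt{T/q}\,\max_i|\theta_i|$. These approximations thus change the Bayesian regret by $o(\sqrt T)$, uniformly over policies. The bound follows after halving $c$. ∎

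*Proof of Proposition 4.8.* Use Step 1 of Appendix A.4 with $H=\{0\}$ and $\mathcal E$ the sure event. If arm $a$ has been pulled $n$ times, then $a^\top\Sigma_ta\le1/(1+n)$. The convex function
$$
x\mapsto\max_a\big\{\langle a,x\rangle-\sqrt{2\ell\,a^\top\Sigma_ta}\big\}
$$
has mean at most $1/T$ under $\mathcal N(0,\Sigma_t)$. Hargé's inequality and (8) give
$$
\mathscr{BR}_T\le1+\sqrt{8\ell}\,\sum_i\mathbb E\sqrt{n_i}\le1+\sqrt{8\ell T}\,\sum_i\mathbb E\sqrt{P(A^\star=re_i\mid\mathcal D_0)}.\tag{14}
$$
The second step uses $\mathbb E[n_i\mid\mathcal D_0]=T\,P(A^\star=re_i\mid\mathcal D_0)$.

An infinite sequence of comparisons determines every difference $\vartheta_i-\vartheta_j$. It therefore determines the standardization $S_i$ of $\vartheta_i-\frac1K\sum_j\vartheta_j$. By martingale convergence and Jensen's inequality, the $i$th summand on the right of (14) has a limit of at most $\mathbb E\sqrt{P(A^\star=re_i\mid S_i)}$.

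Write $\theta_i=\sqrt{1-\sigma^2}\,S_i+\sigma G$, where $G$ is standard Gaussian and independent of $S_i$. A covariance calculation gives $\sigma^2\le1/(1+\lambda^2)+1/K$. Define $v>0$ by $\bar\Phi(v)=2\ln K/K$. Then $P(\max_j\theta_j\le v)\le K^{-2}$ and $e^{-v^2/2}\le C\ell^{3/2}/K$.

If arm $i$ is optimal, then $\theta_i>v$ or $\max_j\theta_j\le v$. A conditional Chernoff bound with parameter $2\alpha>0$ gives
$$
\mathbb E\sqrt{P(A^\star=re_i\mid S_i)}\le\frac1K+\exp\Big(-\alpha v+\frac{\alpha^2(1+\sigma^2)}2\Big).
$$
Choose $\alpha=v/(1+\sigma^2)$. The sum over $i$ is at most $C\ell^{3/2}K^{\sigma^2/(1+\sigma^2)}\le C\ell^{3/2}K^{1/(2+\lambda^2)}$. Substituting into (14) completes the proof. ∎
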